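# The Price of Local Kernels for Multi–task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost in linear multi–task learning when relations between $n$ tasks are modeled by a graph or, more generally, by a sum of squared penalties involving at most $k\ge 2$ tasks each. The cost of an $n\times n$ task kernel is its trace times the value of its regularizer at the true tasks. In the worst case over the tasks and their dimension, the best $k$–local kernel costs $\Theta\big(n/(k\log(en/k))\big)$ times as much as the best task kernel. For graphs with per–task ridge terms the factor is $\Theta(n/\log n)$. We then consider elementwise polynomials with nonnegative coefficients and degree at most $D$ in $s$ local kernels. Their factor is at least of order $n/(sk\min(s,D)^2\log^{12}(2nD))$ and at most of order $1+n/(sk)$. Finally, for a single local kernel chosen independently of the noise, we show that the error of regularized least squares can be worse by a factor of order $n/(k\log n)$.

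## 1 Introduction

Linear multi–task learning estimates $n$ parameter vectors at once, using a regularizer which expresses how they are related. Micchelli and Pontil [14] describe quadratic regularizers by matrix–valued kernels and propose practical ways to build them. One is to place a weighted graph on the tasks and penalize differences along its edges. Another is to combine kernels by sums and elementwise products. We ask how much of the power of a general task kernel these constructions retain.

A count of parameters suggests that little is lost, since a weighted graph with ridge terms has as many parameters as a symmetric matrix. Nevertheless, there are tasks for which a general kernel saves a factor of order $n/\log n$ over independent learning, while no graph saves more than a factor of four. This holds even if the graph is designed with full knowledge of the tasks. Savings are measured by the cost defined in section 2, which determines the Rademacher complexity.

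We examine two possible remedies. The first is to let each squared penalty involve $k$ tasks. We find the exact order of the worst-case loss, $n/(k\log(en/k))$, for all $2\le k\le n$. The second is to apply the sum and product rules of [14] to $s$ such kernels. If $sk\le n$, the degree is polynomial in $n$, and either $s$ or the degree is bounded, the loss is $n/(sk)$ up to logarithmic factors. In this range products are essentially no better than sums.

Earlier analyses, such as [13, 17], bound the error for a given graph. The cone of regularizers studied here is that of the matrices of factor width $k$, see [7]. The closest work we know is [6], which estimates the normalized Frobenius distance between its dual cone and the semidefinite cone. That distance is of constant order throughout $2\le k\le n/100$. We borrow from [6] the use of restricted isometries as examples. To our knowledge, the matching trace norm inequality and the lower bound for elementwise polynomials are new.

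Section 2 defines the cost and gives a dual formula for it. Section 3 treats a single local kernel. Section 4 treats combinations of kernels and the error of regularized least squares.

## 2 Task kernels and their cost

We write $\mathbb N_n=\{1,\dots,n\}$ and assume $2\le k\le n$. The transpose of $A$ is $A^*$, its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and its Frobenius and trace norms are $\|A\|_F$ and $\|A\|_1$. The semidefinite order is $\preceq$. A vector is *$k$–sparse* if it has at most $k$ nonzero entries. The letters $c,C$ denote positive absolute constants which may change from line to line.

### 2.1 Local kernels

Let $U$ be the $d\times n$ matrix whose columns $u_\ell$ are the task parameters. A *task kernel* is a nonzero positive semidefinite $n\times n$ matrix $K$. It defines the matrix–valued kernel $(x,t)K$, whose regularizer is
$$J_K(U):=\min\{\|W\|_F^2: WK^{1/2}=U\},$$
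with $\min\emptyset=\infty$. This equals $\operatorname{tr}(UK^{-1}U^*)$ when $K$ is invertible. We use the standard facts that $J_K$ decreases as $K$ increases and that $J_{K+K'}(U+U')\le J_K(U)+J_{K'}(U')$. We define
$$\operatorname{cost}(K,U):=J_K(U)\operatorname{tr}K. \tag{2.1}$$

With $m$ inputs of unit norm per task, the Rademacher complexity of the smallest ball of $J_K$ containing $U$ is of exact order $n^{-1}\sqrt{\operatorname{cost}(K,U)/m}$, by the Khintchine–Kahane inequality, cf. [13]. Thus the cost is proportional to the sample size at which this complexity reaches a prescribed level.

The inequality $\|WK^{1/2}\|_1\le\|W\|_F\|K^{1/2}\|_F$ and the choice $K=(U^*U)^{1/2}$ give the well–known formula, see eg [1],
$$\min_K\operatorname{cost}(K,U)=\|U\|_1^2. \tag{2.2}$$

**Definition 1** *The price of a family $\mathcal K$ of task kernels is*
$$\rho(\mathcal K):=\sup_{d,\;U\ne0}\ \inf_{K\in\mathcal K}\frac{\operatorname{cost}(K,U)}{\|U\|_1^2}.$$

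For example, independent learning, $\mathcal K=\{I\}$, has price $n$.

**Definition 2** *A positive definite $K$ is $k$–local if $K^{-1}=\sum_j x_jx_j^*$ for finitely many $k$–sparse vectors $x_j$. We denote the family of these kernels by $\mathcal K_k$.*

In this case $J_K(U)=\sum_j\|Ux_j\|^2$. The family $\mathcal G\subseteq\mathcal K_2$ of *graph kernels* consists of the matrices $(L+\Delta)^{-1}$, where $L$ is a graph Laplacian with nonnegative weights, $\Delta$ is nonnegative and diagonal, and $L+\Delta$ is invertible.

The pseudoinverse $L^+$ is used in [14] instead. For a connected graph and $t=\operatorname{tr}L^+$, the graph kernel $K=(L+I/t)^{-1}$ satisfies $L^+\preceq2K$ and $\operatorname{tr}K\le 2t$. Hence lower bounds on the cost of graph kernels apply to $L^+$ up to a factor of four.

### 2.2 A dual formula

Let $\mathcal A$ be a compact set of nonzero vectors which contains the coordinate vectors $e_\ell$. Let $\mathcal K_{\mathcal A}$ be the set of positive definite $K$ whose inverse lies in the convex cone generated by $\{xx^*:x\in\mathcal A\}$. This cone is closed. The unit $k$–sparse vectors give $\mathcal K_k$, and the vectors $e_\ell$ and $e_\ell-e_q$, $\ell\neq q$, give $\mathcal G$. The next result is a version of the duality for effective resistance in [10].

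**Proposition 1** *For every $U$,*
$$\inf_{K\in\mathcal K_{\mathcal A}}\operatorname{cost}(K,U)=\max\{\|V\|_1^2: V\in\mathbb R^{n\times n},\ \|Vx\|\le\|Ux\|\text{ for all }x\in\mathcal A\}. \tag{2.3}$$

PROOF. If $V$ is feasible and $K\in\mathcal K_{\mathcal A}$ then $J_K(U)\ge J_K(V)$, so (2.2) gives $\operatorname{cost}(K,U)\ge\|V\|_1^2$.

Conversely, let $H=U^*U+\epsilon I$ with $\epsilon>0$. Let $G\succeq0$ maximize $\operatorname{tr}G^{1/2}$ subject to $(x,Gx)\le(x,Hx)$ for $x\in\mathcal A$. The feasible set is compact. The matrix $G$ is invertible, since otherwise passing to $(1-t)G+t\epsilon I$ would gain $\sqrt{t\epsilon}$ and lose only $O(t)$.

With $E=G^{-1/2}$, first order optimality therefore gives $\operatorname{tr}E(G'-G)\le0$ for every symmetric $G'$ which satisfies the linear constraints. First take $G'=G-Z$, where $Z$ is any symmetric matrix with $(x,Zx)\ge0$ on $\mathcal A$. We obtain $\operatorname{tr}EZ\ge0$, so $G^{1/2}\in\mathcal K_{\mathcal A}$ by the bipolar theorem. Next take $G'=H$. We obtain $\operatorname{cost}(G^{1/2},U)\le(\operatorname{tr}G^{1/2})^2$. A limit point $V$ of $G^{1/2}$ as $\epsilon\to0$ completes the proof. ∎

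## 3 Local regularization

### 3.1 A trace norm inequality

Throughout this subsection $U\ne0$ and
$$\|Vx\|\le\|Ux\|\quad\text{for all $k$–sparse }x. \tag{3.4}$$
We write $\sigma_j=\sigma_j(V)$, $T=\|U\|_1$ and $\Sigma=UU^*$. After restricting $\mathbb R^d$ to the range of $U$, we may assume that $\Sigma$ is invertible. We need three known results.

- *Restricted invertibility* [16]. If $a_1,\dots,a_m\in\mathbb R^{4M}$ satisfy $\sum_j a_ja_j^*=I$, there is a set $S$ of $M$ indices such that $\|\sum_{j\in S}y_ja_j\|^2\ge (M/m)\|y\|^2$ for all $y\in\mathbb R^S$.
- *Set packing* [9]. For $h<M$ there are at least $(M/(4h))^{h/2}$ subsets of $\mathbb N_M$ of size $h$, any two of which share fewer than $h/2$ elements.
- *Sudakov's inequality* [11]. If $z_1,\dots,z_N$ have mutual distances at least $\epsilon$ and $g$ is a standard Gaussian vector, then $\mathbb E\max_j(g,z_j)\ge c\epsilon\sqrt{\log N}$.

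The following lemma uses restricted invertibility with weights, in the spirit of [19].

**Lemma 1** *For every positive integer $M\le n/4$ and every $d\times d$ matrix $P$ there are $w_1,\dots,w_M\in\mathbb R^d$ such that*

(a) *$\|\sum_j y_jw_j\|\ge\sigma_{4M}\|y\|$ for every $k$–sparse $y\in\mathbb R^M$;*

(b) *$\|Pw_j\|^2\le 2\|PU\|_F^2/M$ for every $j\in\mathbb N_M$.*

PROOF. Let the rows of $A$ be the leading $4M$ right singular vectors of $V$, and let $a_\ell$ be its columns. Then $\sum_\ell a_\ell a_\ell^*=I$ and $\|Vx\|\ge\sigma_{4M}\|Ax\|$. Set
$$m_\ell=1+\big\lfloor n\|Pu_\ell\|^2/\|PU\|_F^2\big\rfloor,$$
or $m_\ell=1$ if $PU=0$, so that $\sum_\ell m_\ell\le2n$.

Apply restricted invertibility to the list containing $m_\ell$ copies of $a_\ell/\sqrt{m_\ell}$ for each $\ell$. The selected vectors are linearly independent, so they come from a set $S$ of $M$ distinct tasks. With $t_\ell^2=2n/(Mm_\ell)$ we have $\|\sum_{\ell\in S}y_\ell t_\ell a_\ell\|\ge\|y\|$. The vectors $t_\ell u_\ell$, $\ell\in S$, satisfy (a) by (3.4), and (b) by the choice of $m_\ell$. ∎

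**Proposition 2** *Condition (3.4) implies that*
$$\|V\|_1\le C\sqrt{\frac{n}{k\log(en/k)}}\ \|U\|_1. \tag{3.5}$$

PROOF. Let $M$ run over the powers of two in $[2,n/4]$. Since $\sigma_1\le\|V\|_F\le\|U\|_F\le T$, we have
$$\|V\|_1\le 8T+4\sum_M M\sigma_{4M}. \tag{3.6}$$

*Terms with $M\le k$.* Apply Lemma 1 with $P$ the projection orthogonal to the leading $\min(M/2,d)$ left singular vectors of $U$. Let $W$ have columns $w_j$. Property (a) now holds for all $y$. The null space of $(I-P)W$ has dimension at least $M/2$, and on it $\|PWy\|\ge\sigma_{4M}\|y\|$. Therefore
$$\tfrac M2\,\sigma_{4M}^2\le\|PW\|_F^2\le2\sum_{j>M/2}\sigma_j(U)^2.$$
Grouping the last sum into blocks $(N,2N]$, with $N$ a power of two, gives
$$M\sigma_{4M}\le2\sqrt M\sum_{N\ge M/2}\sqrt N\,\sigma_N(U).$$
The sum of these terms over $M$ is at most $C\sum_N N\sigma_N(U)\le CT$.

*Terms with $k<M<4k$.* There are at most two. By monotonicity of $\sigma_j$, each is at most eight times the last term of the preceding range.

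*Terms with $M\ge4k$.* Apply Lemma 1 with $P=\Sigma^{-1/4}$, for which $\|PU\|_F^2=T$. Take a set packing with $h=\lfloor k/2\rfloor$. For each set $F$ in it, averaging over signs provides a vector $z_F=\sum_{j\in F}\pm w_j$ with $\|Pz_F\|^2\le2hT/M$.

For $F\ne F'$, the coefficient vector of $z_F-z_{F'}$ is $k$–sparse and has at least $h$ entries of modulus one. By (a), $\|z_F-z_{F'}\|\ge\sigma_{4M}\sqrt h$. Sudakov's inequality yields
$$c\,\sigma_{4M}\,h\sqrt{\log\frac M{4h}}\le\mathbb E\max_F(g,z_F)\le\mathbb E\|\Sigma^{1/4}g\|\,\max_F\|Pz_F\|\le T\sqrt{\frac{2h}M}.$$
Consequently,
$$M\sigma_{4M}\le CT\sqrt{\frac{M}{k\log(M/k)}}.$$
The right hand side grows by a factor of at least $\sqrt{4/3}$ when $M$ doubles, so its sum is bounded by the right hand side of (3.5). Since $k\log(en/k)\le n$, the other terms of (3.6) obey the same bound. ∎

### 3.2 The price of a single kernel

**Theorem 1** *For all $2\le k\le n$,*
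$$\frac{c\,n}{k\log(en/k)}\le\rho(\mathcal K_k)\le\frac{C\,n}{k\log(en/k)},\qquad \frac{c\,n}{\log n}\le\rho(\mathcal G)\le\frac{C\,n}{\log n}. \tag{3.7}$$

PROOF. The upper bound for $\mathcal K_k$ follows from Propositions 1 and 2.

For the lower bounds, there is an $r\times n$ matrix $U$ with $r\le Ck\log(en/k)$ and $\|x\|\le\|Ux\|\le2\|x\|$ for all $k$–sparse $x$, see [3]. The matrix $V=I$ is feasible in (2.3), so every $k$–local kernel costs at least $n^2$. On the other hand, $\|U\|_1^2\le r\|U\|_F^2\le4rn$. This proves both lower bounds, as $\mathcal G\subseteq\mathcal K_2$.

It remains to bound $\|V\|_1$ when $\|v_\ell\|\le\|u_\ell\|$ and $\|v_\ell-v_q\|\le\|u_\ell-u_q\|$ for all $\ell,q$. Keep the notation $T,\Sigma$. Let $\beta_\ell$ be the least number of the form $2^j\sqrt{T/n}$, $j\ge0$, which is at least $\|\Sigma^{-1/4}u_\ell\|$. Then $\sum_\ell\beta_\ell^2\le CT$, and the $\beta_\ell$ take at most $C\log n$ values.

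Among the tasks with $\beta_\ell=\beta$ we have $\mathbb E\max_\ell(g,u_\ell)\le\beta\sqrt T$. By Sudakov's inequality, a maximal $C\beta\sqrt{T/\log n}$–separated subset of them has at most $\sqrt n$ elements. Assign each task to a nearest element of the corresponding subset, and replace $v_\ell$ by the column of $V$ for that element. The resulting matrix $V'$ has rank at most $C\sqrt n\log n$ and satisfies $\|V-V'\|_F\le CT/\sqrt{\log n}$. In particular $\|V'\|_F\le CT$, and so
$$\|V\|_1\le CTn^{1/4}\sqrt{\log n}+\sqrt n\,\|V-V'\|_F\le CT\sqrt{n/\log n}.\qquad∎$$

In the example used for the lower bound, independent learning costs at most $4n^2$. Hence no $k$–local kernel improves on it by more than a factor of four.

## 4 Combinations of local kernels

Let $s,D$ be positive integers. We denote by $\mathcal K_{k,s,D}$ the family of matrices
$$K_{\ell q}=p\big((K_1)_{\ell q},\dots,(K_s)_{\ell q}\big),\qquad K_1,\dots,K_s\in\mathcal K_k, \tag{4.8}$$
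where $p$ is any nonzero polynomial with nonnegative coefficients and total degree at most $D$. These are the task kernels produced by Lemma 1 and Proposition 2 of [14]. Both $p$ and the $K_i$ may depend on the tasks. We set $\lambda=\log(2nD)$.

**Theorem 2** *For all $2\le k\le n$ and $s,D\ge1$,*
$$\frac{c\,n}{sk\min(s,D)^2\lambda^{12}}\le\rho(\mathcal K_{k,s,D})\le C\Big(1+\frac n{sk}\Big). \tag{4.9}$$

The dual formula does not apply to this family. We show instead that every member is dominated by a matrix from a short list. The difficulty is that a relative error $\eta$ in $K_i$ can become a factor $(1+\eta)^D$ in (4.8). We avoid this by localizing each monomial to clusters of tasks and recording a few entries of each $K_i$ with high precision.

### 4.1 Counting local kernels

We use two further known results. The second was applied to lower bounds for kernel methods in [5].

- *Sparsification* [4, 8]. If $A=\sum_jA_j$ is a finite sum of positive semidefinite $n\times n$ matrices and $0<\eta\le1$, there are weights $w_j\ge0$, at most $Cn/\eta^2$ of them nonzero, with $A\preceq\sum_jw_jA_j\preceq(1+\eta)A$.
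- *Sign patterns* [15, 18]. A list of $h$ real polynomials of degree at most $g\ge1$ in $N$ variables takes at most $(Cgh)^N$ sign vectors in $\{-1,0,1\}^h$.

**Lemma 2** *Let $0<\eta,\delta\le1$. One can assign to each $K\in\mathcal K_k$ a matrix $\tilde K$ with $K\preceq\tilde K\preceq(1+\eta)K$, and divide $\mathcal K_k$ into at most $\exp(Cnk\eta^{-2}\log(n/\delta))$ classes, so that within a class the matrices $(I+\tilde K)^{-1}$ differ by at most $\delta$ in operator norm.*

PROOF. Sparsify $K^{-1}$ and divide by $1+\eta$. This gives $\tilde K^{-1}=XX^*$, where $X$ has $m=\lceil Cn/\eta^2\rceil$ columns, each $k$–sparse. There are at most $n^{km}$ choices of supports.

For fixed supports, the entries of $(I+\tilde K)^{-1}=I-(I+XX^*)^{-1}$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2n$ in $km$ variables, with the positive denominator $\det(I+XX^*)$. Round them down to multiples of $\delta/n$. The result is determined by the signs of at most $Cn^3/\delta$ polynomials of degree at most $2n$, so it takes at most $(Cn^4/\delta)^{km}$ values. We classify $K$ by this rounded matrix. ∎

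**Lemma 3** *Given $N\ge1$ orthogonal projections of $\mathbb R^n$ of rank at least $n/2$, there is an $r\times n$ matrix $U$, with $r=\lceil32\log(4N)/n\rceil$, such that $\|U\|_F^2\le2n$ and $\|U\Pi\|_F^2\ge n/4$ for each of these projections $\Pi$.*

PROOF. Take independent Gaussian entries of mean zero and variance $1/r$. Then $r\|U\Pi\|_F^2$ is chi–square with at least $nr/2$ degrees of freedom. It falls below $nr/4$ with probability at most $e^{-nr/32}\le1/(4N)$. By Markov's inequality, $\|U\|_F^2>2n$ has probability at most $1/2$. ∎

### 4.2 Sums and elementwise products

The next lemma is standard, see [2, 12]. We include its short proof.

**Lemma 4** *Consider a pseudometric on $\mathbb N_n$ and a number $\tau>0$.*

(a) *There are sets of diameter at most $C\tau\log n$ and total size at most $2n$ such that every closed ball of radius $\tau$ lies in one of them.*

(b) *There is a partition into clusters of diameter at most $C\tau\log n$, colored with at most $1+\log_2n$ colors, such that distinct clusters of one color are at distance greater than $\tau$.*

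PROOF. For (a), start with an unprocessed ball $Y$ of radius $\tau$. Let $Y^+$ be the union of the unprocessed balls which meet $Y$, and replace $Y$ by $Y^+$ as long as $|Y^+|>2|Y|$. This happens at most $\log_2n$ times. Output $Y^+$, mark the balls meeting $Y$ as processed, and repeat. The final sets $Y$ are disjoint, which bounds the total size.

For (b), declare all uncolored points available. Pick an available $z$ and the least $j\ge0$ for which $|B(z,(j+1)\tau)|\le2|B(z,j\tau)|$, where balls contain only available points. Then $j\le\log_2n$. Make the inner ball a cluster, make the outer ball unavailable, and repeat. One such round gives a common color to at least half of the uncolored points. ∎

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. We write $R|_Q$ for a principal submatrix, and from now on fix
$$\eta=\frac1{\min(s,D)\,\lambda^5}.$$

**Lemma 5** *The correlation matrices in $\mathcal K_k$ can be divided into at most $\exp(Cnk\eta^{-2}\lambda)$ types. Each type determines a metric $\theta$ on $\mathbb N_n$ and matrices $G_Q$, $\emptyset\ne Q\subseteq\mathbb N_n$, such that every $R$ of that type satisfies*
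$$|R_{\ell q}|\le\exp\Big(\frac1D-\frac{\theta(\ell,q)^2}4\Big),\qquad R|_Q\preceq G_Q, \tag{4.10}$$
*and*
$$(G_Q)_{\ell\ell}\le1+C\eta\lambda^2(\operatorname{diam}_\theta Q)^2+\frac CD,\qquad\ell\in Q. \tag{4.11}$$

PROOF. Put $\delta=1/D$ and apply Lemma 2 with accuracy $\delta/(9n^2)$. A correlation matrix $R$ satisfies $\|I+\tilde R\|\le3n$. By the resolvent identity, two correlation matrices in one class have $\|\tilde R-\tilde R'\|\le\delta$. Fix one of them, $R'$, and set $G=\tilde R'+\delta I$. Every correlation matrix $R$ in the class satisfies
$$R\preceq G\preceq(1+\eta)R+2\delta I. \tag{4.12}$$

Write $\|x\|_G^2=(x,Gx)$ and define $\theta(\ell,q)=\min_\pm\|e_\ell\pm e_q\|_G$. This is a metric, and (4.12) gives
$$2(1-|R_{\ell q}|)\le\theta(\ell,q)^2\le4(1-|R_{\ell q}|)+4\delta. \tag{4.13}$$
The first assertion of (4.10) follows, and so does $\theta<3$.

Consider the scales $\tau=2^j/\sqrt D$, $j\ge0$, up to the first one which is at least $3$. There are at most $C\lambda$ of them. At each scale fix a cover as in Lemma 4(a), and fix a point $z$ in each of its sets $Z$. These choices depend only on the class. For every $Z$, record the vector $b=(R_{\ell z}:\ell\in Z)$, rounded towards zero to a vector $\tilde b$ of multiples of $\delta/n$.

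The *type* of $R$ consists of its class and these records. There are at most $Cn\lambda$ recorded numbers, each with at most $2nD+1$ possible values. This gives the stated number of types.

For $x$ supported on $Z$, let $(x,Sx)=\min_t\|x-te_z\|_G^2$. Since $R_{zz}=1$,
$$(x,Rx)=(b,x)^2+\min_t\|x-te_z\|_R^2\le(b,x)^2+(x,Sx).$$
The entries of $bb^*-\tilde b\tilde b^*$ have modulus at most $2\delta/n$. Hence
$$R|_Z\preceq F_Z:=\tilde b\tilde b^*+S+2\delta I,$$
and $F_Z$ depends only on the type. Choosing $t=b_\ell$ and using (4.12), we get $S_{\ell\ell}\le(1+\eta)(1-b_\ell^2)+4\delta$. Together with (4.13), this yields
$$(F_Z)_{\ell\ell}\le1+\eta(1-b_\ell^2)+6\delta\le1+\eta\,\theta(\ell,z)^2+6\delta.$$

Given $Q$, take the least scale $\tau\ge\operatorname{diam}_\theta Q$ and a set $Z\supseteq Q$ of its cover. Put $G_Q=F_Z|_Q$. We have $\theta(\ell,z)\le C\lambda\tau$ on $Z$, and $\tau^2\le4(\operatorname{diam}_\theta Q)^2+1/D$. Since $\eta\lambda^2\le1$, inequality (4.11) follows. ∎

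**Proposition 3** *There is a list of at most $\exp(Cnsk\min(s,D)^2\lambda^{11})$ positive definite matrices, each of trace at most $C\lambda$, such that every $K\in\mathcal K_{k,s,D}$ of trace one satisfies $K\preceq\hat K$ for some $\hat K$ in the list.*

PROOF. *Monomials.* Let $R_1,\dots,R_s\in\mathcal K_k$ be correlation matrices, with associated metrics $\theta_i$ and matrices $G_{i,Q}$. For nonnegative integers $a_i$ of sum at most $D$, let
$$M=R_1^{\circ a_1}\circ\cdots\circ R_s^{\circ a_s},\qquad\theta_a=\Big(\sum_ia_i\theta_i^2\Big)^{1/2},$$
where $\circ$ denotes the elementwise product and a zeroth power is the matrix of ones. By (4.10), $|M_{\ell q}|\le\exp(1-\theta_a(\ell,q)^2/4)$.

Apply Lemma 4(b) to the pseudometric $\theta_a$ with $\tau^2=4+4\log n$, and let $\chi\le C\lambda$ be the number of colors. By the Cauchy–Schwarz inequality, $M$ is dominated by $\chi$ times its block diagonal part with respect to the colors. Within one color, entries joining distinct clusters have modulus at most $1/n$. Therefore
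$$M\preceq\chi\Big(I+\bigoplus_QM|_Q\Big)\preceq\hat M:=\chi\Big(I+\bigoplus_QG_{1,Q}^{\circ a_1}\circ\cdots\circ G_{s,Q}^{\circ a_s}\Big),$$
where $Q$ runs over the clusters. The second inequality follows from (4.10) and the Schur product theorem. The matrix $\hat M$ depends only on the exponents and the $s$ types.

For each $i$ we have $a_i(\operatorname{diam}_{\theta_i}Q)^2\le(\operatorname{diam}_{\theta_a}Q)^2\le C\lambda^3$. At most $\min(s,D)$ exponents are nonzero. Thus (4.11) and the choice of $\eta$ give
$$\hat M_{\ell\ell}\le\chi\Big(1+\exp\big(C\eta\lambda^5\min(s,D)+C\big)\Big)\le C\lambda. \tag{4.14}$$

*Polynomials.* Let $K$ be as in (4.8), with trace one. Sparsifying its expansion into monomials gives $K\preceq K'\preceq2K$, where $K'$ has $m=\lceil Cn\rceil$ terms, with coefficients $\gamma_j\ge0$ and exponents $a_{ji}$.

Let $R_i$ be obtained from $K_i$ by diagonal rescaling to unit diagonal. This operation preserves $k$–locality. We can write
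$$K'=\sum_{j\in\mathbb N_m}\Delta_jM_j\Delta_j,\qquad(\Delta_j)_{\ell\ell}=\sqrt{\gamma_j}\,\prod_i\Big(\sqrt{(K_i)_{\ell\ell}}\Big)^{a_{ji}},$$
where $M_j$ is a monomial in the $R_i$, $\Delta_j$ is diagonal, and $\sum_j\operatorname{tr}\Delta_j^2\le2$.

Round the entries of $\Delta_j$ down to multiples of $1/(mn)$, and call the result $\tilde\Delta_j$. Since $\|M_j\|\le n$,
$$\Delta_jM_j\Delta_j\preceq2\tilde\Delta_jM_j\tilde\Delta_j+\frac{2}{m^2n}I.$$
It follows that
$$K\preceq\hat K:=2\sum_{j\in\mathbb N_m}\tilde\Delta_j\hat M_j\tilde\Delta_j+\frac2nI,$$
and $\operatorname{tr}\hat K\le C\lambda$ by (4.14).

*Counting.* The matrix $\hat K$ is determined by the types, the exponents and the $\tilde\Delta_j$. There are at most $\exp(Csnk\eta^{-2}\lambda)$ choices of types and $(D+1)^{sm}$ choices of exponents. For fixed exponents, the $mn$ diagonal entries of the $\Delta_j$ lie in $[0,2]$. They are monomials of degree at most $D+1$ in the $m+sn$ variables $\sqrt{\gamma_j}$ and $\sqrt{(K_i)_{\ell\ell}}$. By the bound on sign patterns, they have at most $(Cm^2n^2D)^{m+sn}\le\exp(Csn\lambda)$ joint roundings. Multiplying the three counts proves the result. ∎

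PROOF OF THEOREM 2. Each $\hat K$ in the list has at least $n/2$ eigenvalues which are at most $C\lambda/n$. Let $\Pi$ project onto their eigenvectors, and apply Lemma 3 to these projections. We obtain a matrix $U$ with $r\le Csk\min(s,D)^2\lambda^{11}$ rows. The cost is invariant under scaling of $K$, so we may take $\operatorname{tr}K=1$. Then
$$\operatorname{cost}(K,U)\ge J_{\hat K}(U)\ge\frac{cn}\lambda\|U\Pi\|_F^2\ge\frac{cn^2}\lambda.$$
Since $\|U\|_1^2\le2nr$, the lower bound follows.

For the upper bound, the case $s=1$ is covered by Theorem 1, so let $s\ge2$. We first observe that a matrix $U$ of rank less than $k$ has infimal $k$–local cost $\|U\|_1^2$. Indeed, let $B$ index a basis among its columns. The null space of $U$ is spanned by vectors supported on the sets $B\cup\{\ell\}$, so any $V$ satisfying (3.4) vanishes on it. Every vector is the sum of a null vector and a vector supported on $B$. Thus $\|Vx\|\le\|Ux\|$ for all $x$, whence $\|V\|_1\le\|U\|_1$, and Proposition 1 applies.

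Now split the singular value decomposition of an arbitrary $U$ as $U_1+\dots+U_s$. The first $s-1$ terms take the leading singular values in groups of $k-1$, and zero terms are omitted. The remainder satisfies
$$\|U_s\|_F^2\le\frac{\|U\|_1^2}{(s-1)(k-1)}\le\frac{4\|U\|_1^2}{sk}.$$
For $i<s$ choose $K_i\in\mathcal K_k$ with $\operatorname{cost}(K_i,U_i)\le4\|U_i\|_1^2$, and let $K_s$ be a multiple of $I$. Scale each kernel so that $\operatorname{tr}K_i=J_{K_i}(U_i)$. Then
$$\operatorname{cost}\Big(\sum_iK_i,U\Big)^{1/2}\le\sum_i\operatorname{cost}(K_i,U_i)^{1/2}\le2\Big(1+\sqrt{\frac n{sk}}\Big)\|U\|_1.\qquad∎$$

### 4.3 Regularized least squares

The loss also appears in the actual estimation error. Suppose that we observe $Y=U+Z$, where $Z$ has independent entries of mean zero and variance $\nu/d$. This is linear regression with a common orthogonal design. Absorbing the regularization parameter in $K$, the minimizer of $\|Y-W\|_F^2+J_K(W)$ is $\hat U=Y(I-B)$, where $B=(I+K)^{-1}$. If $K$ does not depend on the noise, then
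$$\mathbb E\|\hat U-U\|_F^2=\|UB\|_F^2+\nu\|I-B\|_F^2. \tag{4.15}$$

**Theorem 3** *For all $2\le k\le n$ there is a matrix $U$ with $d\le Ck\log n$ rows such that, for every $0<\nu\le1$, the error (4.15) is at least $c\nu n$ for every $K\in\mathcal K_k$. Its infimum over all task kernels is at most $C\nu k\log n$.*

PROOF. Apply Lemma 2 with parameters $1$ and $1/80$. From each class choose one of the matrices $(I+\tilde K)^{-1}$, call it $B_0$, and let $\Pi$ be its spectral projection for $[1/5,1]$. Apply Lemma 3 to those $\Pi$ which have rank at least $n/2$. This gives $U$ with $d\le Ck\log n$ rows.

Let $K\in\mathcal K_k$. If $\|I-B\|_F^2\ge n/16$, the lower bound holds. Otherwise at least $n/2$ eigenvalues of $B$ are at least $1/2$. Since $B/2\preceq(I+\tilde K)^{-1}\preceq B$, the projection $\Pi$ of the class of $K$ has rank at least $n/2$. Hence
$$\sqrt{2n}\,\|UB\|_F\ge\operatorname{tr}(UBU^*)\ge\tfrac15\|U\Pi\|_F^2-\tfrac1{80}\|U\|_F^2\ge\frac n{40},$$
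so that $\|UB\|_F^2\ge cn\ge c\nu n$.

Finally, let $K$ be $t$ times the projection onto the row space of $U$. As $t\to\infty$, the error tends to $\nu\operatorname{rank}U\le\nu d$. ∎

## 5 Conclusions and future directions

We have determined the price of graph kernels and of $k$–local kernels up to absolute constants. We have also shown that elementwise polynomials with nonnegative coefficients can reach a bounded price only if they combine at least of order $(n/k)^{1/3}/\log^4(2nD)$ local kernels, while a sum of order $n/k$ local kernels suffices.

Theorem 2 leaves two questions open. We do not know whether the factor $\min(s,D)^2$ can be removed, that is, whether products of many kernels can ever be substantially better than their sums. We also do not know whether the logarithmic dependence on the degree is needed. A bound free of $D$ would extend the result to all convergent power series with nonnegative coefficients.
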